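# Gradient Descent on a Soft Tree Grows the Greedy Hard Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft trees replace the greedy search for splitting rules by gradient descent on all parameters at once. Their training theory rests on the Tree Neural Tangent Kernel (TNTK), a limit in which the splitting rules barely move. It therefore does not tell us whether gradient descent can find the splits of a decision tree. We prove that it can, and we describe the whole trajectory. The target is an oblique hard tree of arbitrary shape whose values are hierarchically separated. The inputs are log-concave and the labels may be noisy. From a small initialization, gradient descent on one soft tree activates its nodes from the root downward at explicit times. Each activated gate hardens into the split that the greedy method would choose, and all surplus nodes stay inactive. The sample size and running time are polynomial, also when the target depth grows logarithmically with the dimension. On such targets every fixed kernel, including the TNTK, can need superpolynomially many samples to reach the same accuracy.

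## 1 Introduction

A decision tree is usually grown one split at a time (Breiman et al., 1984). A *soft tree* fixes the architecture in advance, makes each split differentiable, and trains all splits and leaves together (Jordan & Jacobs, 1994; Kontschieder et al., 2015; Popov et al., 2020). One hopes that the trained model is still a decision tree, with splits that reflect the data and can be read off or rounded (Frosst & Hinton, 2017).

Kanoh & Sugiyama (2022) gave a training theory for this model. They showed that an infinite ensemble of soft trees performs kernel regression with the TNTK, and they deduced global convergence and a degeneracy at large depth. In their limit, the splitting rules remain at their random initial values. They also point out that the analysis fails for hard splits. Thus the question that motivates the model is left open: does gradient descent find the splitting rules, and how is the result related to the greedy tree?

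In this paper we answer this question for hierarchically separated targets. We analyze full-batch gradient descent on the empirical squared loss of one finite tree. The algorithm uses no layerwise training, annealing, projection or penalty. We obtain the following results.

- **Recovery of an oblique tree in polynomial time.** Gradient descent recovers the shape, the splits and the leaf values of the target. The splits need not be orthogonal, random or balanced (Section 4.1.2).
- **Emergence of greedy growth.** Although all nodes are trained simultaneously, the model passes through the successive subtrees of the greedy tree. We determine the time of each split (Sections 4.1.1–4.1.3).
- **Hardening and pruning without intervention.** The useful gates become hard, and the others stay neutral. Surplus depth does not harm the accuracy (Section 4.2.1).
- **A blind spot shared with greedy methods.** An XOR pattern inside a cell remains unlearned over the time horizon of the theorem, although the model can represent it (Section 4.2.2).
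- **Separation from the TNTK.** For a family of targets learned in polynomial time, every fixed kernel needs $F^{\Omega(\log F)}$ samples in dimension $F$ (Section 4.2.3).

## 2 Background and related work

### 2.1 Soft tree

We write an input as $x=(\tilde x,1)\in\mathbb R^{F+1}$, so that each split has a bias. The nodes of the perfect binary tree of depth $D$ are the words $v$ in the symbols $+,-$ of length $|v|\le D$. The root is $\emptyset$, and the children of $v$ are $v+$ and $v-$. We write $v\preceq z$ if $z$ is $v$ or a descendant of $v$.

Each internal node has a weight $w_v\in\mathbb R^{F+1}$, and each leaf has a value $\pi_\ell\in\mathbb R$. The output is

$$
f(x)=\sum_{|\ell|=D}\pi_\ell\,\mu_\ell(x),\qquad \mu_\emptyset=1,\qquad \mu_{v\pm}(x)=\mu_v(x)\,\sigma(\pm w_v\cdot x). \tag{1}
$$

Here $\sigma$ is the standard normal distribution function. It is the scaled error function of Kanoh & Sugiyama (2022) with $\alpha=1/\sqrt2$. Another value of $\alpha$ amounts to multiplying the step size of the weights by $2\alpha^2$. We put $h=2\sigma-1$ and $h_0=h'(0)=\sqrt{2/\pi}$.

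A *flip* at $v$ exchanges the two subtrees of $v$ and negates $w_v$. Flips preserve $f$ and commute with gradient descent.

### 2.2 Training beyond the kernel regime

The TNTK was extended to arbitrary architectures by Kanoh & Sugiyama (2023). Outside the kernel regime, the closest guarantees concern mixtures of experts with one layer of gates. Makkuva et al. (2020) design separate losses for gates and experts, and Kawata et al. (2025) train in stages. Liao & Kyrillidis (2025) analyze joint population gradient flow for Gaussian inputs and an orthonormal teacher. Candocia et al. (2026) analyze gradient EM with separated Gaussian clusters. In a tree, the data seen by a gate depend on all gates above it, and those gates keep moving. To our knowledge, no recovery theorem was known for joint gradient training of such a hierarchy. The statistical theory of greedy oblique trees (Cattaneo et al., 2024) assumes access to an approximate split optimizer.

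Stepwise learning from small initialization is known for matrix factorization (Li et al., 2021), diagonal linear networks (Pesme & Flammarion, 2023), and shallow ReLU networks on orthogonal data (Boursier et al., 2022; Town et al., 2026). We take from this literature the idea that a dormant unit activates when an accumulated correlation reaches a threshold; see especially Kunin et al. (2025). Our setting adds two difficulties. The units are nested, and the hard trees that form the plateaus lie at infinity in parameter space.

We also use a separation of time scales between layers. Marion & Berthier (2023) use one in the opposite direction to learn univariate step functions. Our comparison of progress along the true split with growth of the norm follows the perceptron argument of Novikoff (1962).

## 3 Setup

**Training.** Given $N$ independent examples, we run gradient descent on $\widehat L=\frac1{2N}\sum_i(f(x_i)-y_i)^2$. The step size is $\eta$ for the weights and $\lambda\eta$ for the leaves, where $0<\lambda\le1$. The case $\lambda=1$ is ordinary gradient descent. Initially all $w_v$ are zero, and the $\pi_\ell$ are independent $\mathcal N(0,\varepsilon^2)$ variables. We set

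$$
\kappa=\lambda2^{-D},\qquad \Lambda=\log(1/\varepsilon).
$$

Iteration $k$ is said to occur at *slow time* $s=k\eta\sqrt\kappa/\Lambda$.

**Data.** Let $\mathcal T$ be a binary tree of depth $d\ge1$. Each of its nodes is either a *branch node*, with two children, or a *terminal node*. A branch node carries a unit vector $u_v\in\mathbb R^{F+1}$. The root cell $\Omega_\emptyset$ is the whole input space, and

$$
\Omega_{v\pm}=\Omega_v\cap\{\pm u_v\cdot x>0\}.
$$

Let $f^*(x)=\mathbb E[y\mid x]$ and $m_v=\mathbb E[y\mid x\in\Omega_v]$. Let $I_v$ be the smallest closed interval that contains $f^*(x)$ for almost every $x\in\Omega_v$, and let $|I_v|$ be its length. A single parameter $K\ge2$ bounds the size of the problem and also sets the accuracy.

- **(A1)** $\tilde x$ has a log-concave density with covariance at least $K^{-2}I$. Moreover $F\le K$, $\|x\|\le K$ and $|y|\le1$.
- **(A2)** $2^d\le K$, and every cell has probability at least $1/K$. At each branch node, $I_{v+}$ lies above $m_v$, $I_{v-}$ lies below $m_v$, and
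$$G_{v\pm}:=\operatorname{dist}(m_v,I_{v\pm})\ \ge\ \max\{1/K,\ 8|I_{v\pm}|\}.$$
- **(A3)** $\operatorname{Cov}(x,y\mid x\in\Omega_v)=0$ at each terminal node.

We call (A2) *hierarchical separation*. It says that each split explains more than what remains to be explained below it. Assumption (A3) holds in particular if $f^*$ is constant on each terminal cell. There is no further condition on the noise, so binary labels are allowed.

## 4 Theoretical results

### 4.1 Growth of a soft tree under gradient descent

#### 4.1.1 The greedy tree and its schedule

First, the splits of $\mathcal T$ are exactly those selected by the population version of the CART criterion.

**Proposition 1.** *Assume (A2), and let $v$ be a branch node. Among all partitions of $\Omega_v$ into two parts, each predicted by its mean, the partition into $\Omega_{v+}$ and $\Omega_{v-}$ minimizes the squared error. The minimizer is unique up to null sets.*

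For a branch node define

$$
b_v^*=h_0\,\mathbb E[\mathbf 1_{\Omega_v}(y-m_v)x],\qquad \beta_v=2^{|v|/2}\|b_v^*\|.
$$

The *splitting times* of the branch nodes are

$$
S_\emptyset=\frac1{\beta_\emptyset},\qquad S_{v\pm}=S_v+\frac{1-2^{-1/2}}{\beta_{v\pm}}. \tag{2}
$$

Let $f^{[s]}$ be the hard tree that uses the splits with $S_v<s$ and predicts the mean of $y$ in each resulting cell. Our time horizon is $S=K+\max_vS_v$. Appendix A shows that $S$ is at most polynomial in $K$.

#### 4.1.2 Recovery of the tree

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), and let*

$$
D\ge d,\qquad \kappa\le K^{-C},\qquad \Lambda\ge\kappa^{-3},\qquad N\ge\Lambda^{C},\qquad \eta\le\Lambda^{-C}.
$$

*With probability at least $1-1/K$, after flips that depend only on the initialization, every iterate with slow time $s\le S$ satisfies the following.*

1. *If $v$ is a branch node and $s\ge S_v+1/K$, then*
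$$\|w_v\|\ge K,\qquad \Big\|\frac{w_v}{\|w_v\|}-u_v\Big\|\le\frac1K,\qquad \mathbb E\big|\sigma(w_v\cdot x)-\mathbf 1_{u_v\cdot x>0}\big|\le\frac1K .$$
2. *If $v$ is a branch node and $s\le S_v-1/K$, then $\|w_v\|\le1/K$. Every internal node $z$ of the model that is not a branch node of $\mathcal T$ has $\|w_z\|\le\varepsilon^{1/4}$.*
3. *If $s$ has distance at least $1/K$ from $0$ and from all $S_v$, then $\mathbb E(f-f^{[s]})^2\le1/K$.*

The proof is in Appendix A. It allows ties between splitting times. Choosing $D=\lceil C\log_2K\rceil$ and $\Lambda=8^D$ gives a guarantee for a single learning rate.

**Corollary 1.** *Assume (A1) and (A2), and suppose that $f^*$ is constant on each terminal cell. Gradient descent with $\lambda=1$ on one soft tree of depth $O(\log K)$ reaches $\mathbb E(f-f^*)^2\le1/K$ with probability at least $1-1/K$. The numbers of samples, parameters and iterations are polynomial in $K$.*

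Alternatively, one can take $D=d$ and a small $\lambda$.

#### 4.1.3 Why the growth is top-down

The order of the splits comes from the geometry of the leaves. Consider a node $z$ lying $j$ levels below a node $v$ whose subtree has not yet moved. The node $z$ receives a fraction $2^{-j}$ of the data reaching $v$. The contrast between its two halves is an average over $2^j$ times fewer leaves, so its effective learning rate is $2^j$ times larger. The weight and the contrast amplify each other, and their exponential growth rate is the geometric mean of the two couplings. The rate of $z$ is therefore $2^{-j}2^{j/2}=2^{-j/2}$ times that of $v$.

When $v$ has grown from size $\varepsilon$ to a visible size, its children have only reached about $\varepsilon^{1-1/\sqrt2}$. This explains the constant in (2). It also gives $v$ time to harden before its children act. The main work in the proof is to show that the children keep their accumulated growth while their data change abruptly, and that a hardened split stays in place while the tree below it is trained.

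**Remarks.** Assumption (A2) forces the jumps of $f^*$ to decrease geometrically along each path. Some restriction on the values is to be expected, because trees of depth $d$ include parities of $d$ features, which are hard for statistical query algorithms (Blum et al., 1994). We do not claim that (A2) is necessary. The initialization is exponentially small, with $\log(1/\varepsilon)$ polynomial in $K$, and we have not optimized the exponent $C$.

### 4.2 Implications for practical techniques

#### 4.2.1 Annealing, pruning and depth

To obtain a hard tree, practitioners anneal the gates and then convert the model (e.g., Moayyedi & Yang, 2026). In our setting, thresholding is enough.

**Corollary 2.** *On the event of Theorem 1, take an iterate with $\max_vS_v+1/K\le s\le S$. Replace each gate with $\|w_v\|\ge1$ by its hard version, and replace each remaining subtree by the average of its leaves. The resulting hard tree has exactly the shape of $\mathcal T$, and its mean squared distance from $f^{[S]}$ is at most $1/K$.*

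Theorem 1 imposes no upper bound on $D$, provided the training budget grows polynomially with the number of leaves. Thus the degeneracy of the TNTK at large depth does not carry over to this regime. Surplus depth even helps the proof, because it slows the leaves relative to the upper gates.

#### 4.2.2 Joint training can be as short-sighted as greedy search

Let $\tilde x$ be uniform on $[-1,1]^3$, and let

$$
y=\tfrac12\operatorname{sign}x_1+\tfrac1{40}\operatorname{sign}x_2\operatorname{sign}x_3 .
$$

This function is a tree of depth three. For large $K$ it also satisfies (A1)–(A3) with $\mathcal T$ consisting of the single split on $x_1$. By Theorem 1, the model learns $\frac12\operatorname{sign}x_1$ and leaves all other gates neutral up to time $S$. Training all nodes simultaneously gives no lookahead on this time scale.

#### 4.2.3 Comparison to the TNTK

**Theorem 2.** *Let $F\ge4$ and $d=\lfloor\log_2F\rfloor$, and let $\tilde x$ be uniform on $[-1,1]^F$. There is a family of noiseless hard trees of depth $d$, satisfying (A1)–(A3) with $K=F^{10}$, with the following property. For every fixed kernel $\Theta$ and every $N\le\frac14\binom Fd$, some target $f^*$ in the family satisfies*

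$$
\inf_{g\in\operatorname{span}\{\Theta(x_i,\cdot):\,i\le N\}}\mathbb E(g-f^*)^2\ \ge\ \tfrac12F^{-9}
$$

*with probability at least $1/4$ over the sample.*

This covers the TNTK of any depth, hardness and architecture, with any ridge parameter. By Corollary 1, one trained soft tree reaches error $F^{-10}$ on every target in the family in polynomial time. The proof, in Appendix C, applies a standard dimension argument (see Kamath et al., 2020) to a decaying version of the staircase functions of Abbe et al. (2021).

## 5 Conclusion

For hierarchically separated targets, gradient descent from a small initialization turns a soft tree into the greedy hard tree. The order of growth, the hardness of the splits and the final size of the tree all arise from the dynamics. It remains open to treat several interacting trees, and targets whose best splits are themselves soft.

## A Proof of Theorem 1

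We fix notation, state seven lemmas, and deduce the theorem and Corollary 2. The lemmas are proved in Sections A.1–A.7.

**Conventions.** $C_0$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ or $Y\gtrsim X$ for $X\le K^{C_0}Y$, and $X=O(Y)$ for $\|X\|\lesssim Y$. Thus these symbols hide fixed powers of $K$.

Put $\delta=K^{-C_1}$, where the absolute constant $C_1$ is chosen large compared with all the $C_0$. The constant $C$ is chosen last, and in particular $\kappa\le\delta^{32}$. We use the time $t=k\eta$, interpolate the iterates linearly, and set

$$
W_1=\kappa^{-3/4},\qquad W=\kappa^{-2},\qquad \xi=\Lambda^{-4},\qquad T=S\Lambda/\sqrt\kappa .
$$

Note that $W\le\kappa\Lambda$, and that $\varepsilon^{1/5}=e^{-\Lambda/5}$ is smaller than every fixed power of $1/\Lambda$ that occurs below. Differential relations hold almost everywhere.

**Coordinates.** Let $p_v$ be the average of the leaves below $v$. Define

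$$
c_v=\tfrac12(p_{v+}-p_{v-}),\quad \kappa_v=2^{|v|}\kappa,\quad a_v=c_v/\sqrt{\kappa_v},\quad \theta_v=(a_v,w_v),\quad \rho_v=\max_{z\succ v}\|\theta_z\|.
$$

The maximum is over internal nodes, and it is $0$ if there are none. The numbers $p_\emptyset/\sqrt\kappa$ and $a_v$ are the coordinates of $\pi/\sqrt\lambda$ in the orthonormal Haar basis. Hence our algorithm is gradient descent with step $\eta$ in $\theta=(p_\emptyset/\sqrt\kappa,(\theta_v)_v)$. Telescoping (1) gives

$$
f=p_\emptyset+\sum_vc_v\,\mu_v\,h(w_v\cdot x).
$$

Let $f_v$ be the output of the subtree rooted at $v$, and let $\Delta_v=\frac12(f_{v+}-f_{v-})$. Since $|c_z|\le|a_z|$ and $|h(A)|\le|A|$,

$$
|\pi_\ell-p_{v\pm}|\le D\rho_v\quad(\ell\succeq v\pm),\qquad |\Delta_v-c_v|\le DK\rho_v^2. \tag{A.1}
$$

Let $r=f^*-f$. The negative gradient of $L=\frac12\mathbb E(f-y)^2$ has the component $\sqrt\kappa\,\mathbb E r$ in the first coordinate. Its block $v$ is

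$$
\Big(\sqrt{\kappa_v}\,\mathbb E[r\mu_vh(w_v\cdot x)],\ \ \mathbb E[r\mu_v\Delta_vh'(w_v\cdot x)\,x]\Big). \tag{A.2}
$$

For a branch node $v$ and a vector $w$, we use the abbreviations $u=u_v$, $\Omega=\Omega_v$, and

$$
U=u\cdot x,\qquad A=w\cdot x,\qquad R=u\cdot w,\qquad Z=\|w-Ru\|,
$$

$$
\Psi(w)=\mathbb E[\mathbf 1_\Omega(f^*-m_v)h(A)],\qquad M(w)=\mathbb E[\mathbf 1_\Omega h'(A)|U|].
$$

**Lemma 1 (anti-concentration).** *For orthonormal $e_1,e_2\in\mathbb R^{F+1}$ and $k_1,k_2>0$,*

$$
\mathbb P(|e_1\cdot x|\le k_1)\lesssim k_1,\qquad \mathbb P(|e_1\cdot x|\le k_1,\ |e_2\cdot x|\le k_2)\lesssim k_1k_2 .
$$

*Consequently:*

- *(a) $\mathbb E[\psi|U|]\gtrsim(\mathbb E\psi)^2$ for every function $0\le\psi\le1$;*
- *(b) $\mathbb E[h'(A)|A|]\lesssim1/(1+\|w\|)$;*
- *(c) $\mathbb E|h(A)-\operatorname{sign}U|\lesssim(1+Z)/R$ if $R>0$.*

By (A2), $(f^*-m_v)U\ge|U|/K$ on $\Omega$. Part (a) therefore gives $\|b_v^*\|\ge u\cdot b_v^*\gtrsim1$. It follows that $S\lesssim1$ and $T\le\Lambda^{3/2}$.

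**Lemma 2 (reduction to a perturbed flow).** *With probability at least $1-1/K$, after flips determined by the initialization, the following holds. Initially $|p_\emptyset|\le\delta^2$ and $a_v=\varepsilon^{1+O(\delta)}>0$ for all internal $v$. For $t\le T$ we have $\|\theta\|\le\Lambda$ and $\dot\theta=-\nabla L(\theta)+\mathcal E$, where*

$$
\|\mathcal E\|\le\xi,\qquad \|\mathcal E_v\|\le\xi\|\theta_v\|+\Lambda^{C_0}\rho_v^2 .
$$

**Lemma 3 (a correlated gate is not saturated).** *If $\Psi(w)\gtrsim\min\{1,\|w\|\}$, then*

$$
M(w)\gtrsim\frac{1+Z}{(1+\|w\|)^2},\qquad \mathbb E[\mathbf 1_\Omega\,\sigma(\pm A)]\gtrsim1 .
$$

**Lemma 4 (continuity of sections).** *Let $0\le\psi\le1$ be log-concave, with $\mathbb E[\psi\mathbf 1_{\pm U>0}]\ge1/(2K)$ for both signs. Write $\mathbb E[\psi\varphi]=\int\nu_\omega(\varphi)\,d\omega$, where $\nu_\omega$ integrates the weighted density over the hyperplane $U=\omega$. Then*

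$$
|\nu_\omega(\varphi)-\nu_0(\varphi)|\lesssim|\omega|\,\|\varphi\|_{BL},
$$

*where $\|\varphi\|_{BL}$ is the supremum of $|\varphi|$ plus its Lipschitz constant on $\{\|x\|\le K\}$.*

**Lemma 5 (boundary layer).** *Let $R\ge\delta^{-1/4}$ and $Z\le\delta^{-1/20}$. Then*

- *(a) $\mathbb E[\mathbf 1_\Omega h'(A)h(A)U]\le M(w)/\sqrt2+O(\delta^{1/20})R^{-2}$;*
- *(b) if $\mathbb E|\mu_v-\mathbf 1_\Omega|\lesssim\delta^2$, then $\mathbb E\big[|\mu_v-\mathbf 1_\Omega|\,h'(A)|U|\big]\lesssim\delta^{1/20}R^{-2}$.*

**Lemma 6 (hardening).** *Let $w(\tau)$ be a Lipschitz curve with $\|w(0)\|\le1$ and $R(0)\ge0$. Suppose that*

$$
w\cdot\frac{dw}{d\tau}\lesssim\frac1{1+\|w\|},\qquad \frac{dR}{d\tau}\gtrsim\frac{1+Z}{(1+\|w\|)^2}. \tag{A.3}
$$

*The first inequality implies $\|w\|\lesssim(1+\tau)^{1/3}$. Together they imply $Z\lesssim1$, and $R\gtrsim\tau^{1/3}$ for $\tau\ge1$.*

**Lemma 7 (alignment).** *On a time interval let $\|b\|\lesssim1$ and $e\cdot b\gtrsim1$, where $e$ is a fixed unit vector. Suppose that*

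$$
\dot n=b-(b\cdot n)n+O(\delta)\quad\text{whenever }\|n\|\le2,
$$

*and that initially $n=0$ or $n=b/\|b\|+O(\delta)$. Then $\|n\|\le2$ throughout. If $b$ is constant up to $O(\delta)$ on a subinterval, then $n=b/\|b\|+O(\delta)$ there once a time $1/\delta$ has passed in it. This last error bound does not depend on the constant in the initial condition.*

**The invariants.** We work on the event of Lemma 2. For a branch node $v$, let $t_v$ be the first time at which $a_v=\delta$. Set $t_v=\infty$ if this does not happen, or if $v$ is terminal. Let $t_v^-$ be the corresponding time for the parent of $v$, with $t_\emptyset^-=0$. Consider the following properties at time $t$.

- **(P1)** All leaves satisfy $|\pi_\ell|\le2$.
- **(P2)** If $v$ is a branch node and $t\ge t_v+W$, every leaf below $v\pm$ is within $\delta$ of $I_{v\pm}$.
- **(P3)** If $v$ is a branch node and $t\le t_v+W$, then $a_v\ge\varepsilon^2$, $\rho_v\le\varepsilon^{1/5}$ and $\rho_v^2\le\varepsilon^{1/5}a_v$. If $v$ is terminal, then $\|\theta_z\|\le\varepsilon^{1/5}$ for all internal $z\succeq v$.

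They hold with room to spare at $t=0$. Let $T^*\le T$ be the supremum of the times up to which they all hold. We will prove strictly stronger bounds on $[0,T^*]$, and continuity then gives $T^*=T$. Until that point, all time intervals are intersected with $[0,T^*]$.

By (P3), $t_v>t_v^-+W$ for every $v\ne\emptyset$ whose parent has been activated. By (P1), $|r|\le3$ and $|f-f_v|\le4(1-\mu_v)$. Since $\mu_v(1-\mu_v)\le|\mu_v-\mathbf 1_{\Omega_v}|$, we obtain

$$
|r\mu_v-(f^*-f_v)\mathbf 1_{\Omega_v}|\le7\,|\mu_v-\mathbf 1_{\Omega_v}|\qquad(v\in\mathcal T). \tag{A.4}
$$

For any internal node $z$, put $b_z=h_0\mathbb E[r\mu_zx]$. Expanding (A.2) at $w_z=0$ and using (A.1) gives

$$
\big\|\dot\theta_z-\sqrt{\kappa_z}\,(b_z\cdot w_z,\ a_zb_z)\big\|\le\big(O(\sqrt{\kappa_z}\|w_z\|^2)+\xi\big)\|\theta_z\|+\Lambda^{C_0}\rho_z^2 . \tag{A.5}
$$

Steps 1–3 form an induction from the root downward. The hypothesis at $v\in\mathcal T$ is that these steps have been completed for all strict ancestors of $v$, and that

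$$
\mathbb E|\mu_v-\mathbf 1_{\Omega_v}|\lesssim\delta^2\qquad\text{for }t\ge t_v^-+W_1/2. \tag{A.6}
$$

At the root, (A.6) is trivial for all $t$.

**Step 1: the leaves relax to the cell mean.** The *rest interval* of $v$ is $[t_v^-+W_1,t_v]$, or $[0,t_\emptyset]$ for the root. On this interval all leaves below $v$ equal $p_v+O(\delta^2)$. This follows from (P3), (A.1) and $|c_v|\le\sqrt{\kappa_v}\,\delta$.

Using $p_{v\pm}=p_v\pm c_v$ and (A.2) along the path to $v$, we get $\dot p_v=\kappa_v\mathbb E[r\mu_v]+O(\xi)$ at all times. On the rest interval, (A.4) and (A.6) turn this into

$$
\dot p_v=\kappa_v\big(\mathbb P(\Omega_v)(m_v-p_v)+O(\delta^2)\big). \tag{A.7}
$$

Thus $p_v$ stays within $O(\delta^2)$ of the segment joining its starting value to $m_v$. Since $\kappa W=1/\kappa$,

$$
p_v=m_v+O(\delta^2)\qquad\text{on }[t_v^-+W/2,\ t_v]. \tag{A.8}
$$

**Step 2: a dormant node aligns with its signal.** Let $z$ be the current branch node, and put $n=w_z/a_z$. As long as $t\le t_z$ and $\|n\|\le2$, (A.5) and (P3) give

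$$
\frac d{dt}\log a_z=\sqrt{\kappa_z}\big(b_z\cdot n+O(\delta)\big),\qquad \dot n=\sqrt{\kappa_z}\big(b_z-(b_z\cdot n)n+O(\delta)\big). \tag{A.9}
$$

The interval $[0,t_z]$ is the union of the rest intervals of the nodes $v\preceq z$ and the *splitting intervals* $[t_v,t_v+W_1]$ of the nodes $v\prec z$. We apply Lemma 7 on each of them, in the time variable $\sqrt{\kappa_z}\,t$, starting from $n(0)=0$.

On the rest interval of $v$, the gates on the path from $v$ to $z$ equal $\frac12+O(\delta)$. This follows from (P3) and, when $v\prec z$, from Step 2 for $v$. Hence

$$
b_z=2^{|v|-|z|}\,\bar b(p_v)+O(\delta),\qquad \bar b(p):=b_v^*+(m_v-p)\,h_0\mathbb E[\mathbf 1_{\Omega_v}x].
$$

The last coordinate of $b_v^*$ is zero, so for every real $p$,

$$
\|\bar b(p)\|\ge\max\big\{h_0|m_v-p|/K,\ \|b_v^*\|-K|m_v-p|\big\}\gtrsim1 .
$$

Let $e$ be the direction of the point of the line $\bar b(\mathbb R)$ nearest to the origin. Then $e\cdot b_z\gtrsim1$. By (A.8), $b_z=2^{|v|-|z|}b_v^*+O(\delta)$ from time $t_v^-+W/2$ on.

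On the splitting interval of $v\prec z$, choose the sign with $z\succeq v\pm$. Step 3 for $v$ shows that $f_v=m_v+O(\delta^2)$ and $\Psi(w_v)\gtrsim\min\{1,\|w_v\|\}$ there. Hence

$$
b_z=2^{|v|+1-|z|}h_0\,\mathbb E\big[\mathbf 1_{\Omega_v}(f^*-m_v)\,\sigma(\pm w_v\cdot x)\,x\big]+O(\delta^2).
$$

Assumption (A2), Lemma 3 and Lemma 1(a) give $u_v\cdot b_z\gtrsim1$, so we take $e=u_v$. On the second half of the interval, $b_z$ is constant up to $O(\delta^2)$, by (E3) of Step 3 and Lemma 1(c).

We have $\sqrt\kappa\,W_1/2\ge1/\delta$. Also $t_\emptyset>W$, because $\log a_\emptyset$ grows at rate $O(\sqrt\kappa)$. Thus each interval ends with $n=b_z/\|b_z\|+O(\delta)$, which is the initial condition for the next one. The constants do not accumulate, by the last sentence of Lemma 7. We conclude that

$$
\|w_z\|\le2a_z\ \text{ on }[0,t_z],\qquad n=\frac{b_z}{\|b_z\|}+O(\delta)\ \text{ on }[t_v^-+W,\,t_v]\ \text{ for each }v\preceq z. \tag{A.10}
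$$

**Step 3: an activated gate hardens and stays hard.** Let $v$ be the current branch node. We drop the subscript $v$ from $a,c,w,m,b^*,\Delta$, and abbreviate the subscripts $v\pm$ to $\pm$. At time $t_v$, Steps 1 and 2 give

$$
a=\delta,\qquad w=\delta\,b^*/\|b^*\|+O(\delta^2),\qquad p_\pm=m+O(\delta^2).
$$

In particular $R>0$. Put $\tau(t)=\int_{t_v}^tc$, and consider the maximal interval starting at $t_v$ on which the following hold:

- **(E1)** $a\ge\delta/2$;
- **(E2)** $R\ge\delta^{-1/4}$ and $Z\le\delta^{-1/20}$ whenever $\tau\ge1/\delta$;
- **(E3)** $1+Z\le\delta^2R$ whenever $t\ge t_v+W_1/2$.

We verify (A.3) on this interval and then improve all three bounds.

*Preliminary bounds.* By (E1) and $\kappa\le\delta^{32}$, we have $\tau\ge\delta^{-7}/4$ for $t\ge t_v+W_1/2$. Since $\|w\|\le\Lambda$, the perturbation $\mathcal E$ contributes at most $\xi/c\le\delta^2(1+\|w\|)^{-2}$ to $dw/d\tau$.

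For $t\le t_v+W$, (A.1) and (P3) give $|\Delta-c|\le\delta^2c$. For later times, (P2) and (A2) give

$$
\Delta(x),\,c\ \in\ \big[\bar G-\delta,\ \tfrac98\bar G+\delta\big],\qquad \bar G:=\tfrac12(G_++G_-). \tag{A.11}
$$

Thus $c/2\le\Delta\le2c$ at all times. The first inequality of (A.3) now follows from (A.2) and Lemma 1(b).

Property (E3), for $v$ and its ancestors, and Lemma 1(c) give (A.6) for both children. So Step 1 applies to them. For $t\le t_v+W_1$ we have $p_\pm=m+O(\delta^2)$, because $|\dot p_\pm|\lesssim\kappa$ and $\kappa W_1\le\delta^8$. Together with (A.7), this gives, for $t\le t_v+W$,

$$
m-O(\delta^2)\le p_+\le m_++O(\delta^2),\qquad m_--O(\delta^2)\le p_-\le m+O(\delta^2). \tag{A.12}
$$

For $t\le t_v+W_1$ we also have $f_v=m+O(\delta^2)$, so (A.4) yields

$$
\frac{dw}{d\tau}=\nabla\Psi(w)+O(\delta^2),\qquad \dot a=\sqrt{\kappa_v}\big(\Psi(w)+O(\delta^2)\big). \tag{A.13}
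$$

*The range $\tau\le1/\delta$.* Here (A.13) applies. Since $\nabla\Psi(w)=b^*+O(\|w\|)$,

$$
w=(\delta/\|b^*\|+\tau)\,b^*+O\big((\delta+\tau)^2\big),\qquad \Psi(w)=b^*\cdot w+O(\|w\|^2).
$$

Hence $\Psi(w)\gtrsim\delta+\tau\gtrsim\|w\|$ up to some $\tau_0\gtrsim1$. Afterwards $d\Psi/d\tau\ge-O(\delta^2)$, so $\Psi(w)\gtrsim1$ up to $\tau=1/\delta$. By (A2) and Lemma 3,

$$
u\cdot\nabla\Psi(w)\ge\frac{M(w)}K\gtrsim\frac{1+Z}{(1+\|w\|)^2}\gtrsim\delta^{2/3}.
$$

The last step uses the norm bound of Lemma 6. This dominates the error in (A.13), and the second inequality of (A.3) follows.

*The range $\tau\ge1/\delta$.* By (E2), (A2) and Lemma 1(c), $\Psi(w)\ge K^{-2}-O(\delta^{1/5})\gtrsim1$. Lemma 3 gives $M(w)\gtrsim(1+Z)R^{-2}$. By (A.4) and Lemma 5(b),

$$
\frac{dR}{d\tau}=\frac1c\,\mathbb E\big[\mathbf 1_\Omega\,\Delta\,(f^*-f_v)\,h'(A)\,U\big]+O(\delta^{1/20})R^{-2}. \tag{A.14}
$$

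It suffices to show that the first term is $\gtrsim M(w)$.

Suppose first that $t\le t_v+W$ and $c\le1/(8K)$. By (A.12), $p_+$, $p_-$ and $f_v$ are within $1/(2K)$ of $m$. Then $(f^*-f_v)U\ge|U|/(2K)$ on $\Omega$, and the claim follows.

In the remaining cases, put $\Delta_0=c$ if $t\le t_v+W$, and $\Delta_0=\bar G$ otherwise. Then $\Delta_0\ge1/(8K)$ and $\Delta_0-O(\delta)\le\Delta\le\frac98\Delta_0+O(\delta)$. We claim that

$$
\pm(f^*-f_\pm)\ge-\tfrac14\Delta_0-O(\delta)\qquad\text{on }\Omega_\pm. \tag{A.15}
$$

For $t>t_v+W$ this follows from (P2) and $|I_\pm|\le G_\pm/8\le\bar G/4$. For $t\le t_v+W$, consider the sign $+$, and recall that $f_+=p_++O(\delta^2)$. If $p_+\le\min I_+$, there is nothing to prove. Otherwise (A.12) gives $2c\ge G_+-O(\delta^2)$, and hence

$$
f^*-p_+\ge-|I_+|-O(\delta^2)\ge-c/4-O(\delta^2).
$$

The sign $-$ is symmetric. This proves (A.15).

Put $H=h(A)\operatorname{sign}U\in[-1,1]$. Since $f_v=\frac12(f_++f_-)+\Delta h(A)$, on $\Omega_\pm$ we have

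$$
\Delta\,(f^*-f_v)\operatorname{sign}U=\pm\Delta(f^*-f_\pm)+\Delta^2(1-H)\ \ge\ \Delta_0^2\big(\tfrac{23}{32}-H\big)-O(\delta).
$$

Multiply by $h'(A)|U|$, integrate over $\Omega$, and apply Lemma 5(a). The expectation in (A.14) is then at least

$$
\Big(\Delta_0^2\big(\tfrac{23}{32}-\tfrac1{\sqrt2}\big)-O(\delta)\Big)M(w)-O(\delta^{1/20})R^{-2}\ \gtrsim\ M(w),
$$

because $23/32>1/\sqrt2$. As $c\le2$, this completes the proof of (A.3).

*Closing the step.* Lemma 6 gives $Z\lesssim1$ and $R\gtrsim\tau^{1/3}$ for $\tau\ge1$. Thus $R\gtrsim\delta^{-1/3}$ in (E2), and $R\gtrsim\delta^{-7/3}$ in (E3). Both bounds are strictly improved.

For (E1), note that $\Psi(w)\gtrsim\delta$, so $a$ increases up to time $t_v+W_1$ by (A.13). On $[t_v+W_1,t_v+W]$, whenever $c\le1/(8K)$, the values $p_\pm$ are within $1/(2K)$ of $m$. Then (A.7) gives $\dot p_+>0>\dot p_-$, so $c$ increases. After time $t_v+W$, (A.11) applies. Hence $a\ge\delta$ throughout.

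Therefore (E1)–(E3) hold up to $T^*$, and so does (A.6) for the children. The constant in (A.6) comes from summing Lemma 1(c) over at most $d$ gates, so it is uniform over the tree. This completes the induction.

**Step 4: descendants grow more slowly.** For a branch node $v$, define its clock by

$$
q_v(t)=\frac1\Lambda\int_0^t\sqrt{\kappa_v}\,\|b_v\| .
$$

In $[0,t_v]$, the alignment in (A.10) can fail only during a total time $O(W)=O(\delta\Lambda)$. Also $\sqrt\kappa\,T\lesssim\Lambda$. Integrating (A.9) gives

$$
\log a_v=\Lambda\big(q_v-1+O(\delta)\big)\qquad(t\le t_v). \tag{A.16}
$$

Thus $q_v\le1+O(\delta)$ up to time $t_v$, and $q_v(t_v)=1+O(\delta)$.

Let $z$ be an internal node $j\ge1$ levels below $v$, and let $t\le t_v$. By (A.10) and (P3), $\mu_z=2^{-j}\mu_v(1+O(\delta))$. Therefore

$$
\sqrt{\kappa_z}\,\|b_z\|=2^{-j/2}\sqrt{\kappa_v}\big(\|b_v\|+O(\delta)\big). \tag{A.17}
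$$

By (A.5) and (P3), $\|\dot\theta_z\|\le(\sqrt{\kappa_z}\|b_z\|+2\xi)\rho_v$ for $t\le t_v+W$. Grönwall's inequality gives

$$
\log\rho_v\le\Lambda\big(q_v/\sqrt2-1+O(\delta)\big)\qquad(t\le t_v). \tag{A.18}
$$

On $[t_v,t_v+W]$ the growth rate is $O(1)$, which adds only $O(\delta\Lambda)$ to this bound. Since $1-1/\sqrt2>0.29$, for all $t\le t_v+W$ we obtain

$$
\rho_v\le\varepsilon^{0.29},\qquad \rho_v^2\le\varepsilon^{1/2}a_v,\qquad a_v\ge\varepsilon^{3/2}.
$$

Here we used (A.16) and (A.18) before time $t_v$, and $a_v\ge\delta$ afterwards.

Now let $v$ be terminal. Up to time $t_v^-+W$, the bound for its parent gives $\max_{z\succeq v}\|\theta_z\|\le\varepsilon^{0.29}$. Afterwards $b_v=O(\delta^2)$, by (A.4), (A.6), (A.8) and (A3). As in (A.17), $\sqrt{\kappa_z}\|b_z\|\lesssim\delta\sqrt\kappa$ for all internal $z\succeq v$. The maximum therefore grows by a factor at most $e^{O(\delta\Lambda)}$ and stays below $\varepsilon^{1/4}$. This strictly improves (P3).

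**Step 5: the leaves stay in range.** Fix a leaf $\ell$ and a time $t$. Let $z$ be the first node of $\mathcal T$ on the path to $\ell$ with $t_z\ge t$. By (P3) and (A.1), $\pi_\ell=p_z+O(\delta^2)$. By Steps 1 and 3, $p_z$ is within $O(\delta^2)$ of the segment joining $m_z$ to the mean of its parent cell, or to $0$ if $z$ is the root. This strictly improves (P1).

If $\ell\succeq v\pm$ and $t\ge t_v+W$, then $z\succeq v\pm$. If $z=v\pm$, then $p_z=m_z+O(\delta^2)$ by (A.8). Otherwise both ends of the segment lie in $I_{v\pm}$. In either case $\pi_\ell$ is within $O(\delta^2)$ of $I_{v\pm}$. This strictly improves (P2), and we conclude that $T^*=T$.

**Step 6: the splitting times.** We have $q_\emptyset(0)=0$. For any other branch node $v$, (A.17) with $j=1$ and (A.16) for its parent give $q_v(t_v^-)=2^{-1/2}+O(\delta)$. On $[t_v^-+W,t_v]$, Step 2 gives $\sqrt{\kappa_v}\|b_v\|=\sqrt\kappa(\beta_v+O(\delta))$. Hence

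$$
q_v(t)=q_v(t_v^-)+\beta_v\frac{\sqrt\kappa}{\Lambda}(t-t_v^-)+O(\delta)\qquad\big(t_v^-\le t\le\min\{t_v,T\}\big).
$$

Comparing this with (A.16) and arguing from the root downward, we find that $t_v<T$ and

$$
\sqrt\kappa\,t_v/\Lambda=S_v+O(\delta).
$$

Thus $s\ge S_v+1/K$ implies $t\ge t_v+W$, and $s\le S_v-1/K$ implies $t<t_v$. Claim 1 follows from (E3) and Lemma 1(c). Claim 2 follows from (A.10) and the bound for terminal nodes in Step 4.

For claim 3, write $f=\sum_z\mu_zf_z$, where $z$ runs over the leaves of the tree defining $f^{[s]}$. Each such $z$ has $t_z^-+W\le t\le t_z$. So $f_z=m_z+O(\delta^2)$ by Step 1, and (A.6) gives $\mathbb E(f-f^{[s]})^2\lesssim\delta^2$.

Finally, the gates retained in Corollary 2 are exactly the branch nodes, by claims 1 and 2. Each rounded gate differs from the true one with probability at most $\mathbb P(|U|\le KZ/R)\lesssim\delta^2$. Together with (A.8), this proves the corollary. ∎

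### A.1 Proof of Lemma 1

We use two known facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density on $\mathbb R^k$ with identity covariance is at most $2^{8k}k^{k/2}$ (Lovász & Vempala, 2007, Theorem 5.14).

Call a unit vector $e$ *flat* if its first $F$ coordinates have norm less than $1/(4K)$. For flat $e$, the variable $e\cdot x$ has constant sign and $|e\cdot x|\ge1/2$. For any other $e$, it has variance at least $(4K^2)^{-2}$, and hence a density that is $O(1)$. This proves the first bound.

If the span of $e_1,e_2$ contains no flat vector, the pair $(e_1\cdot x,e_2\cdot x)$ has covariance at least $(4K^2)^{-2}I$, and hence a density that is $O(1)$. Otherwise the event in the second bound is empty unless $k_1+k_2\ge1/2$. In that case its probability is $\lesssim\min\{k_1,k_2\}\le4k_1k_2$.

For (a), choose $k\gtrsim\mathbb E\psi$ with $\mathbb P(|U|\le k)\le\frac12\mathbb E\psi$. Then $\mathbb E[\psi|U|]\ge\frac k2\mathbb E\psi$.

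Part (b) is trivial if $\|w\|\le1$. Otherwise, sum the bounds $\mathbb P(|A|\le k)\lesssim k/\|w\|$ over integers $k\ge1$ with weights $k\,h'(k-1)$.

For (c), note that $|A-RU|\le KZ$. Hence $|h(A)-\operatorname{sign}U|\le2\exp(-\frac12(R|U|-KZ)_+^2)$, and we sum over slabs in the same way. ∎

### A.2 Proof of Lemma 2

The $2^D\le1/\kappa$ Haar coordinates of $\pi(0)/\varepsilon$ are independent standard normal variables. With probability at least $1-2\kappa$, all their absolute values lie in $[\kappa^2,\kappa^{-2}]$. Flips make every $a_v(0)$ positive. Since $\kappa\le\lambda\le1$ and $\log(1/\kappa)\le\delta\Lambda$, the initial bounds follow. They also give $\|\theta(0)\|\le1$ and $\widehat L(\theta(0))\le2$.

The parameter dimension is at most $\Lambda$. On the ball $\|\theta\|\le2\Lambda$, the first three derivatives of the loss of a single example have norm at most $B=\Lambda^{C_0}$. Since $\eta B\le1$, a step starting in $\|\theta\|\le\Lambda$ stays in the larger ball and decreases $\widehat L$ by at least $\frac\eta2\|\nabla\widehat L\|^2$. By the Cauchy–Schwarz inequality,

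$$
\|\theta(t)-\theta(0)\|\le2\sqrt{T+\eta}<\Lambda/2 .
$$

By induction over the steps, the trajectory stays in $\|\theta\|\le\Lambda$.

Take a net of mesh $\xi/(8B)$ in the larger ball. The logarithm of its size is at most $\Lambda^{C_0}$. Apply Hoeffding's inequality to each entry of the gradient and the Hessian at each point of the net. Since $N\ge\Lambda^C$, with probability at least $1-1/(2K)$ both $\nabla\widehat L-\nabla L$ and $\nabla^2\widehat L-\nabla^2L$ have norm at most $\xi/2$ on the whole ball. During one step, $\nabla\widehat L$ changes by at most $\eta B^2\le\xi/2$. Thus $\|\mathcal E\|\le\xi$.

For the block estimate, let $\theta^0$ be $\theta$ with the block $\theta_v$ set to zero. Then

$$
\nabla_v\widehat L(\theta)=\nabla_v\widehat L(\theta^0)+\widehat{\mathcal H}(\theta)\,\theta_v,
$$

where $\widehat{\mathcal H}$ is the corresponding diagonal block of the Hessian, averaged over the segment from $\theta^0$ to $\theta$. By (A.1) and the empirical version of (A.2), the first term has norm at most $\Lambda^{C_0}\rho_v^2$. The same statements hold for $L$. Hence the sampling error in block $v$ is at most $\frac\xi2\|\theta_v\|+\Lambda^{C_0}\rho_v^2$.

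The decomposition also shows that, during one step, each block $\theta_z$ moves by at most $\eta\Lambda^{C_0}(\|\theta_z\|+\rho_z^2)$. In particular $\rho_v$ changes by a factor of at most $2$. The matrix $\widehat{\mathcal H}$ changes by at most $\eta B^2$. So $\nabla_v\widehat L$ changes by at most $\eta\Lambda^{C_0}\|\theta_v\|+\Lambda^{C_0}\rho_v^2$. Since $\eta\Lambda^{C_0}\le\xi/2$, the block estimate follows. ∎

### A.3 Proof of Lemma 3

If $\|w\|\le1/K$, then $|A|\le1$, and both claims follow from $\mathbb P(\Omega)\ge1/K$ and Lemma 1(a). We may therefore assume $\Psi(w)\gtrsim1$. Since $f^*-m_v$ has mean zero on $\Omega$,

$$
\Psi(w)=\pm2\,\mathbb E[\mathbf 1_\Omega(f^*-m_v)\sigma(\pm A)]\le4\,\mathbb E[\mathbf 1_\Omega\sigma(\pm A)].
$$

This is the second claim.

The cell $\Omega$ is convex, and $A$ is not constant. Under the measure $\mathbf 1_\Omega\mathbb P$, the variable $A$ therefore has a log-concave density $g$, supported on an interval of length at most $2K\|w\|$. As $g$ is unimodal, the smaller of the masses on the two sides of a point $k$ is at most $2K\|w\|g(k)$. Integrate this against $h'(k)$. If $A_0$ is a median, we obtain

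$$
\tfrac12\Psi(w)\le\mathbb E\big[\mathbf 1_\Omega|h(A)-h(A_0)|\big]\le2K\|w\|\,M_0,\qquad M_0:=\mathbb E[\mathbf 1_\Omega h'(A)].
$$

Thus $M_0\gtrsim1/(1+\|w\|)$, and Lemma 1(a) gives $M(w)\gtrsim(1+\|w\|)^{-2}$. This proves the first claim when $Z\le Q$, where $Q$ is a fixed power of $K$ chosen below.

Let $Z>Q$. Write $u=Rw/\|w\|^2+(Z/\|w\|)e$, where $e$ is a unit vector orthogonal to $w$. For $k\ge1$, the inequalities $|A|\le k$ and $|U|\le Z/(Q\|w\|)$ imply $|e\cdot x|\le2k/Q$. By Lemma 1 they hold together with probability $\lesssim k^2/(Q\|w\|)$. Summing over integers $k$ with weights $h'(k-1)$ gives

$$
\mathbb E\big[h'(A)\,\mathbf 1_{|U|\le Z/(Q\|w\|)}\big]\lesssim\frac1{Q\|w\|}.
$$

Choose $Q$ so that this is at most $M_0/2$. Then $M(w)\ge M_0Z/(2Q\|w\|)$, as required. ∎

### A.4 Proof of Lemma 4

Since $U$ takes both signs, $u$ is not flat in the sense of Section A.1. Hence $\nu_\omega(1)\lesssim1$ for all $\omega$. There is therefore an $\omega_0\gtrsim1$ with $\mathbb E[\psi\mathbf 1_{\pm U>\omega_0}]\ge1/(4K)$. The claim is immediate when $|\omega|>\omega_0/2$.

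Let $g$ be $\psi$ times the density of $\tilde x$. The bound cited in Section A.1 gives $\sup g\le2^{8F}F^{F/2}K^F$. The support of $g$ has volume at most $(2K)^F$. Hence there are points $x_\pm$ with $\pm u\cdot x_\pm>\omega_0$ and

$$
\log\big(\sup g/g(x_\pm)\big)\lesssim1 .
$$

Let $|\omega|,|\omega'|\le\omega_0/2$. For a suitable sign and some $0\le\vartheta<1$ with $\vartheta\lesssim|\omega-\omega'|$, the map $x\mapsto(1-\vartheta)x+\vartheta x_\pm$ sends the hyperplane $U=\omega$ onto the hyperplane $U=\omega'$. Its Jacobian on the hyperplane is $(1-\vartheta)^{F-1}$, and it moves points of the support by at most $2K\vartheta$. By log-concavity, the value of $g$ at the image of $x$ is at least

$$
g(x)^{1-\vartheta}g(x_\pm)^\vartheta\ge(1-O(\vartheta))\,g(x).
$$

Thus $\nu_{\omega'}(\varphi)\ge\nu_\omega(\varphi)-O(\vartheta)\|\varphi\|_{BL}$ for $\varphi\ge0$. Exchanging $\omega$ and $\omega'$ gives the reverse bound. For general $\varphi$, treat its positive and negative parts separately. ∎

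### A.5 Proof of Lemma 5

(a) Put $\zeta=(w-Ru)\cdot x$, so that $A=RU+\zeta$ and $|\zeta|\le KZ$. With the sections of Lemma 4 for $\psi=\mathbf 1_\Omega$,

$$
\frac{M(w)}{\sqrt2}-\mathbb E[\mathbf 1_\Omega h'(A)h(A)U]=\frac1{R^2}\int\nu_{k/R}(\varphi_k)\,dk,\qquad \varphi_k=h'(k+\zeta)\Big(\frac{|k|}{\sqrt2}-k\,h(k+\zeta)\Big).
$$

We have $\|\varphi_k\|_{BL}\lesssim(1+Z)|k|e^{-(|k|-KZ)_+}$. By Lemma 4, replacing $\nu_{k/R}$ by $\nu_0$ changes the right side by

$$
O\big((1+Z)^4R^{-3}\big)=O(\delta^{1/20})R^{-2}.
$$

It remains to show that $\int\varphi_k\,dk\ge0$ for each fixed $\zeta$. Let $\Gamma$ be a standard normal variable. The function $h'$ is twice its density, $h$ is odd, and $\mathbb E[\Gamma h(\Gamma)]=\mathbb Eh'(\Gamma)=1/\sqrt\pi$. Therefore

$$
\int\varphi_k\,dk=\sqrt2\,\mathbb E|\Gamma-\zeta|-\frac2{\sqrt\pi}\ \ge\ \sqrt2\,\mathbb E|\Gamma|-\frac2{\sqrt\pi}=0 .
$$

(b) Write $|\mu_v-\mathbf 1_\Omega|=\mu_v+\mathbf 1_\Omega-2\mu_v\mathbf 1_\Omega$. Since $\sigma$ is log-concave, so are the three weights $\mu_v$, $\mathbf 1_\Omega$ and $\mu_v\mathbf 1_\Omega$. Each has mass at least $1/K-O(\delta^2)$ on both sides of $U=0$, so Lemma 4 applies to each.

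Let $g(\omega)$ be the density of $U$ under the measure $|\mu_v-\mathbf 1_\Omega|\,\mathbb P$. Then $|g(\omega)-g(0)|\lesssim|\omega|$ and $\int g\lesssim\delta^2$. Integrating over $[0,\delta]$ gives $g(0)\lesssim\delta$. The expectation in (b) is therefore

$$
\lesssim\int(\delta+|\omega|)\,|\omega|\,e^{-(R|\omega|-KZ)_+}d\omega\ \lesssim\ \frac{\delta(1+Z)^2}{R^2}+\frac{(1+Z)^3}{R^3}\ \lesssim\ \frac{\delta^{1/20}}{R^2}.\qquad∎
$$

### A.6 Proof of Lemma 6

The first inequality of (A.3) gives $\frac d{d\tau}(1+\|w\|^2)^{3/2}\lesssim1$, so $\|w\|\lesssim(1+\tau)^{1/3}$. The second then gives $dR/d\tau\gtrsim(1+\tau)^{-2/3}$. For $\tau\ge1$ it follows that $R\gtrsim\tau^{1/3}\gtrsim1+\|w\|$, and hence

$$
\frac12\frac{dZ^2}{d\tau}=w\cdot\frac{dw}{d\tau}-R\frac{dR}{d\tau}\le\frac{K^{C_0}-K^{-C_0}Z}{1+\|w\|}.
$$

The right side is negative when $Z>K^{2C_0}$. For $\tau\le1$ we have $Z\le\|w\|\lesssim1$. Thus $Z\lesssim1$ at all times. ∎

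### A.7 Proof of Lemma 7

Choose $Q=K^{C_0}$ with $\|b\|\le Q$ and $e\cdot b\ge1/Q$. Put $\gamma=e\cdot n$ and $\gamma_0=1/(8Q^2)$. We argue up to the first time at which $\|n\|=2$. Whenever $|\gamma|\le\gamma_0$,

$$
\dot\gamma=e\cdot b-(b\cdot n)\gamma+O(\delta)\ge\frac1{3Q}.
$$

If $n$ starts at $0$, then $\gamma$ reaches $\gamma_0$ within time $3/(8Q)$. During this time $\|n\|<1$, because $\|\dot n\|\le2Q$ in the unit ball. If $n$ starts at $b/\|b\|+O(\delta)$, then $\gamma\ge\gamma_0$ initially. In both cases $\gamma\ge\gamma_0$ from then on.

Set $J=(\|n\|^2-1)/\gamma^2$ and $\tilde n=n/\gamma$. On differentiating, the terms containing $b\cdot n$ cancel:

$$
\dot J=-2\,\frac{e\cdot b}{\gamma}\,J+O(\delta),\qquad \dot{\tilde n}=\frac{e\cdot b}{\gamma}\Big(\frac{b}{e\cdot b}-\tilde n\Big)+O(\delta).
$$

The contraction rate $e\cdot b/\gamma$ is at least $1/(2Q)$. When $\gamma\ge\gamma_0$ first holds, we have $J\le O(\delta)$, and this bound persists. Thus $\|n\|^2\le1+O(\delta)$, and $\|n\|$ never reaches $2$.

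Suppose that $b=b^\circ+O(\delta)$ on a subinterval, with $b^\circ$ constant. After time $1/\delta$ in it, the effect of the starting values has decayed below $\delta$. Then $J=O(\delta)$ and $\tilde n=b^\circ/(e\cdot b^\circ)+O(\delta)$. The first relation fixes the length of $n$, and the second fixes its direction. Hence $n=b/\|b\|+O(\delta)$. ∎

## B Proof of Proposition 1

The squared errors against $y$ and against $f^*$ differ by a constant, so we use $f^*$. Take any partition of $\Omega_v$ into two parts, with means $m'\le m_v\le m''$ in $I_v$. If $m'=m''$, it does not reduce the error, whereas the partition into $\Omega_{v\pm}$ does.

Otherwise, since $|I_{v\pm}|<G_{v\pm}$,

$$
\max I_{v-}<\tfrac12(\min I_{v-}+m_v)\le\tfrac12(m'+m'')\le\tfrac12(m_v+\max I_{v+})<\min I_{v+}.
$$

Thus $f^*$ is strictly closer to $m''$ on $\Omega_{v+}$, and strictly closer to $m'$ on $\Omega_{v-}$. Reassigning the points accordingly strictly decreases the error, unless the two partitions agree up to a null set. Replacing $m'$ and $m''$ by the new cell means cannot increase the error. ∎

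## C Proof of Theorem 2

For a set $J=\{j_1<\dots<j_d\}\subseteq\{1,\dots,F\}$, put $\chi_{J,k}=\prod_{i\le k}\operatorname{sign}x_{j_i}$. For $\varsigma=\pm1$ define

$$
f_{J,\varsigma}=\sum_{k<d}18^{-k}\chi_{J,k}+\varsigma\,18^{-d}\chi_{J,d}.
$$

This is a hard tree whose $k$-th level splits on $x_{j_k}$. That split changes the cell mean by $\pm18^{-k}$, and all later terms together have absolute value at most $18^{-k}/17$. Orient each split toward the larger mean. Then

$$
|I_{v\pm}|\le\tfrac2{17}18^{-k},\qquad G_{v\pm}\ge\tfrac{16}{17}18^{-k}.
$$

Since $2^d\le F$ and $18^{2d}\le F^9$, assumptions (A1)–(A3) hold with $K=F^{10}$.

Fix the sampled inputs. Let $V$ be the space of square-integrable functions in the span of the $\Theta(x_i,\cdot)$. It has dimension at most $N$ and does not depend on the target. The $\binom Fd$ functions $\chi_{J,d}$ are orthonormal, so the squared norms of their projections onto $V$ sum to at most $N\le\frac14\binom Fd$. Hence at least half of the sets $J$ satisfy $\operatorname{dist}(\chi_{J,d},V)^2\ge\frac12$.

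For each such $J$, we have $f_{J,+1}-f_{J,-1}=2\cdot18^{-d}\chi_{J,d}$. By the triangle inequality, at least one sign $\varsigma$ satisfies

$$
\operatorname{dist}(f_{J,\varsigma},V)^2\ge\tfrac12\,18^{-2d}\ge\tfrac12F^{-9}.
$$

For every sample, the lower bound therefore holds for at least a quarter of the targets. Averaging over the sample gives one target for which it holds with probability at least $1/4$. ∎
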